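\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,vmargin={2.5cm,2.5cm},hmargin={2cm,2cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{\bf Harer--Zagier recursions for the expected spectral measure of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moments of the expected spectral measure of the GUE and the GOE satisfy linear recursions whose order and degree do not depend on the size of the matrix. We ask which other Wigner ensembles have this property. The entries are centered and have all moments, with one fixed law on the diagonal and one above it. In the real case, we prove that the off-diagonal entries must be Gaussian. The same holds in the complex case if their law is rotation invariant, or is conjugation invariant with independent real and imaginary parts of equal variance. In these two complex classes we find all the ensembles with a recursion: once a standard Gaussian is formally deconvolved from the diagonal law, its Stieltjes series must be algebraic, and this condition is sufficient.
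\end{abstract}

\noindent{\bf MSC 2020 Classification:} 60B20, 05A15.\\
\noindent{\bf Keywords:} Random matrices; moment recursions; D-finite series.

\section{Introduction and main results}

Let $(W_{i,j})_{1\le i\le j}$ be independent centered random variables with finite moments of every order, and put $W_{j,i}=\overline{W_{i,j}}$. The entries above the diagonal are copies of a variable $W$ with $\E|W|^2=1$. The diagonal entries are copies of a real variable $D$ with $\E D^2=s^2$. Following Enriquez and M\'enard \cite{EM}, we distinguish two cases:
\begin{itemize}
\item {\bf Real case:} $W$ is real, and we put $r=1$.
\item {\bf Complex case:} $\E W^2=0$, the variables $W$ and $\overline W$ have the same law, and we put $r=0$.
\end{itemize}
The symmetry under conjugation makes the law of $\mathbf W_n=(W_{i,j})_{i,j\le n}$ invariant under permutations of the indices. The GOE and the GUE are the ensembles in which $W$ and $D$ are Gaussian and $s^2=1+r$.

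The moments of the expected spectral measure of $\mathbf W_n/\sqrt n$ are
\[
m_k(n)=n^{-1-k/2}M_k(n),\qquad\text{where}\quad M_k(n)=\E\Tr\mathbf W_n^k .
\]
Each $M_k(n)$ is a polynomial in $n$ divisible by $n$. For the GUE, Harer and Zagier \cite{HZ} proved that
\[
(k+2)M_{2k+2}(n)=(4k+2)\,n\,M_{2k}(n)+k(4k^2-1)M_{2k-2}(n),
\]
and Ledoux \cite{Le} found a five-term recursion for the GOE. These recursions generate the whole expansion of $m_k(n)$ in powers of $1/n$. The term of order $1/n$ is computed for general entries in \cite{EM}, where the authors point out that the whole expansion was available only for these two ensembles. We ask whether any other Wigner ensemble can be solved by a recursion of this kind.

Say that the ensemble \emph{has a Harer--Zagier recursion} if there is an integer $J$ with the following property. For infinitely many $n$, there are polynomials $P_{0,n},\dots,P_{J,n}$ of degree at most $J$, not all zero, such that
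\begin{equation}\label{eq:rec}
\sum_{j=0}^J P_{j,n}(k)\,m_{k+j}(n)=0\qquad\text{for all }k\ge0 .
\end{equation}
The polynomials may depend on $n$ in any way. We denote by $\kappa_{2p}$ the joint cumulant of $p$ copies of $W$ and $p$ copies of $\overline W$. For instance $\kappa_4=\E|W|^4-2-r$.

\begin{theorem}\label{th:gauss}
Suppose that the ensemble has a Harer--Zagier recursion.
\begin{enumerate}
\item In the real case, $W$ is Gaussian.
\item In the complex case, $\kappa_{2p}=0$ for every $p\ge2$. In particular, $W$ is Gaussian if its law is rotation invariant or if its real and imaginary parts are independent.
\item In both cases, if $W$ and $D$ are Gaussian ($D=0$ is allowed), then the ensemble is the GOE or the GUE.
\end{enumerate}
\end{theorem}

The diagonal is less rigid. Define a formal series $G$ by
\begin{equation}\label{eq:G}
G(\zeta)=\sum_{k\ge0}\frac{a_k}{\zeta^{k+1}},\qquad\text{where}\quad
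\sum_{k\ge0}a_k\frac{t^k}{k!}=e^{-t^2/2}\sum_{k\ge0}\E[D^k]\frac{t^k}{k!}.
\end{equation}

\begin{theorem}\label{th:diag}
In the complex case, suppose that the law of $W$ is rotation invariant or that its real and imaginary parts are independent. The ensemble has a Harer--Zagier recursion if and only if $W$ is Gaussian and $G$ is algebraic over $\C(\zeta)$.
\end{theorem}

\begin{remark}
Add i.i.d.\ bounded centered variables to the diagonal of a GUE matrix. Then $G$ is their Stieltjes transform. There is a recursion if their law is finitely supported, semi-circular or arcsine, and there is none if it is uniform on an interval.

If $W$ is a random sign and $D=0$, then $M_k(n)$ counts the closed walks of length $k$ on the complete graph that use every edge an even number of times. For each $n$, these numbers satisfy a recursion with constant coefficients. By Theorem \ref{th:gauss}, the sum of the order and the degree of any recursion for them tends to infinity with $n$.

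Two situations are not settled here: non-Gaussian diagonals in the real case when $W$ is Gaussian, and complex laws outside the two classes above for which all the $\kappa_{2p}$, $p\ge2$, vanish.
\end{remark}

\bigskip

Let us compare these statements with earlier work. Moment recursions, and the corresponding differential equations for the mean density, are known for the classical invariant ensembles; see Haagerup and Thorbj{\o}rnsen \cite{HT} and Rahman and Forrester \cite{RF}. Byun \cite{By} obtained one for the real elliptic ensemble, and Chaudhuri and Do \cite{CD} obtained them for a family of enumeration problems. These are existence results for exactly solvable models. For general Wigner matrices, the correction of order $1/n$ is given in \cite{KKP,EM}, and Cicuta and Pernici \cite{CP} found the first term in which each even moment of the entries appears. We know of no earlier result that excludes a recursion for a Wigner ensemble. No finite number of moments of $W$ can decide the question, since they may all coincide with the Gaussian ones.

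The proof of Theorem \ref{th:gauss} uses all the orders of the expansion at once. Its terms are rational functions of the Stieltjes transform of the semi-circle law, so they extend to the second sheet of this transform. We show that a differential equation can be followed far out on that sheet, up to the scale at which the first nonzero $\kappa_{2p}$ contributes at leading order. At this scale only trees remain, and their generating series satisfies no linear differential equation with polynomial coefficients.

Several tools are borrowed. We start from the replica representation of Edwards and Jones \cite{EJ}, which is rigorous here because all our coefficients are polynomials in the number of replicas. The removal of chains from graphs is Wright's method; Hainzl and de Panafieu \cite{HP} used it to prove rationality results for walks on trees. Our equation for trees is of the type found for sparse matrices in \cite{RB,BG}. The final contradiction follows the asymptotic method of Flajolet, Gerhold and Salvy \cite{FGS}, and Theorem \ref{th:diag} starts from a formula of Br\'ezin and Hikami \cite{BH}.

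\bigskip

The two theorems are proved in Sections \ref{sec:one} and \ref{sec:two} respectively.

\section{Proof of Theorem \ref{th:gauss}}\label{sec:one}

A series is \emph{D-finite} over a field if it is annihilated by a nonzero linear differential operator whose coefficients are polynomials over that field. Equivalently, its coefficients satisfy a linear recursion with polynomial coefficients. This property is preserved by sums, products, rational substitutions, and passage between ordinary and exponential generating series \cite{St}.

Replacing $m_k$ by $M_k$ in \eqref{eq:rec} only rescales the $P_{j,n}$. The relation is then a linear system for their coefficients, and its entries are polynomials in $n$. It has a nonzero solution for infinitely many $n$ if and only if its maximal minors vanish identically. So a Harer--Zagier recursion exists if and only if
\[
F(z)=\sum_{k\ge0}M_k(n)z^{-k-1}
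\]
is D-finite over $\C(n)$. Assume that it is, and put
\[
z=\frac1g+ng,\qquad H=(1-ng^2)\left(\frac{F(z)}{ng}-1\right)\in\R[n][[g]].
\]
Then $H$ is D-finite too. With $\theta=g\,\partial_g$, there is a nonzero operator $L$ such that
\begin{equation}\label{eq:L}
LH=0,\qquad L=\sum_j q_j(g,n)\,\theta^j,\quad q_j\in\C[g,n].
\end{equation}
We will derive a contradiction in each of the following situations.
\begin{itemize}
\item {\bf Case A:} $\kappa_{2p}\ne0$ for some $p\ge2$. We take the smallest such $p$ and put $\gamma_*=1/(2p)$.
\item {\bf Case B:} $W$ and $D$ are Gaussian and $s^2\ne1+r$. We put $\gamma_*=0$.
\end{itemize}
Until Section \ref{sec:notD}, all series are formal.

\subsection{Expansion over graphs}

Put $\beta=2/(1+r)$. For an integer $R\ge3$, let $\phi_1,\dots,\phi_n$ be independent standard Gaussian vectors of $\R^R$ in the real case and of $\C^R$ in the complex case, so that $\E|\phi_i|^2=R$. Set
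\[
\rho=\frac{\beta R}2,\qquad S(\phi)=\frac\beta2|\phi|^2 .
\]
The variable $S$ has the Gamma law with moments $(\rho)_j=\rho(\rho+1)\cdots(\rho+j-1)$. By Wick's formula:
\begin{equation}\label{eq:wick}
\parbox{0.82\textwidth}{the expectation of a nonconstant monomial in the scalar products $\langle\phi_i,\phi_j\rangle$ is a polynomial in $\rho$ that vanishes at $\rho=0$.}
\end{equation}
Let $Y=g\mathbf W_n-ng^2$, so that $1-Y=g(z-\mathbf W_n)$. Gaussian integration gives
\begin{equation}\label{eq:replica}
\E_\phi\Big[\sum_i\big(S(\phi_i)-\rho\big)\,e^{\frac\beta2\sum_{j,l}Y_{j,l}\langle\phi_j,\phi_l\rangle}\Big]
=\rho\,\Tr\big((1-Y)^{-1}-1\big)\det(1-Y)^{-\rho}.
\end{equation}
After averaging over $\mathbf W_n$, the coefficient of $\rho^1$ on the right is $F/g-n$.

For two vectors $\phi,\psi$, write $x=\langle\phi,\psi\rangle$, $S=S(\phi)$ and $S'=S(\psi)$. A \emph{kernel} is a polynomial in $x,\bar x,S,S'$ whose coefficients are polynomial in $\rho$. Kernels are stable under the convolution
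\[
(K*K')(\phi,\psi)=\E_\chi\big[K(\phi,\chi)K'(\chi,\psi)\big],
\]
where $\chi$ is a standard Gaussian vector. Define kernels $\Lambda_d$ by
\[
\log\E\, e^{\beta g\,\mathrm{Re}(Wx)}=\sum_{d\ge2}g^d\Lambda_d(x).
\]
They have real coefficients and are symmetric in $(\phi,\psi)$, because $W$ and $\overline W$ have the same law. We have $\Lambda_2=\frac\beta2|x|^2$, and
\[
\Pi=\Lambda_2-S-S'+\rho=\frac\beta2\Tr\big[(\phi\phi^*-1)(\psi\psi^*-1)\big]
\]
is the kernel of the orthogonal projection onto centered symmetric (or Hermitian) quadratic forms. Thus $\Pi*\Pi=\Pi$, and $\Pi$ annihilates constants and fixes $S-\rho$. Put
\[
K=g^2\Pi+\sum_{d\ge3}g^d\Lambda_d,\qquad
U=\log\E\, e^{gDS}-\frac12\sum_{d\ge2}g^d\Lambda_d(|\phi|^2)=\sum_{d\ge2}u_d\,g^dS^d .
\]
The average over $\mathbf W_n$ of the exponential in \eqref{eq:replica} is $e^{\mathcal E-n^2g^2\rho/2}$, where
\[
\mathcal E=\frac12\sum_{i,j}K(\phi_i,\phi_j)+\sum_iU(\phi_i).
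\]
By \eqref{eq:wick}, $\E e^{\mathcal E}=1+O(\rho)$. Therefore
\begin{equation}\label{eq:ratio}
\frac Fg-n=[\rho^1]\ \frac{\E\big[\sum_i(S(\phi_i)-\rho)\,e^{\mathcal E}\big]}{\E\,e^{\mathcal E}} .
\end{equation}

We expand this ratio over connected rooted multigraphs $\Gamma$, with loops allowed. Each edge carries a kernel. Each vertex carries any number of \emph{marks}, and a mark of order $d$ is the function $u_dg^dS^d$.

The amplitude $\mathcal A(\Gamma)$ is defined as follows. Write the kernel of each edge as a finite sum of products $f(\phi)f'(\psi)$, choose one term, and give $f$ and $f'$ to the two ends of the edge. Give the root the additional function $S-\rho$. At each vertex, take the joint cumulant of all its functions, marks included, evaluated at one Gaussian vector. Then multiply over the vertices and sum over the choices of terms.

Expanding the cumulants in moments and using \eqref{eq:wick}, we see that $\mathcal A(\Gamma)$ is a polynomial in $\rho$ divisible by $\rho$, whatever the kernels are. Hence $a(\Gamma)=[\rho^1]\mathcal A(\Gamma)$ is multilinear in the kernels and depends only on their values at $\rho=0$.

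Now expand the exponentials in \eqref{eq:ratio} and apply the moment--cumulant formula to the sums $\sum_if(\phi_i)$. A joint cumulant of such sums is $n$ times the cumulant for one vector. The blocks of the partition are the vertices of a graph, and the denominator cancels the components that do not contain the root. We obtain
\begin{equation}\label{eq:graphs}
\frac Fg-n=\sum_\Gamma\frac{n^{v(\Gamma)}}{|\Aut\Gamma|}\,a(\Gamma),
\end{equation}
where all edges carry $K$, $v(\Gamma)$ is the number of vertices, and automorphisms act on half-edges and marks. Finitely many graphs contribute to each power of $g$.

\subsection{Summation of the chains}

In Case A, split $K$ into the \emph{light} kernel
\[
K_0=g^2\Pi+N,\qquad N=\sum_{3\le d<2p}g^d\Lambda_d,
\]
and the \emph{heavy} kernels $g^d\Lambda_d$ of order $d\ge2p$. Each edge is now either light or heavy of some order. In Case B, $N=0$ and all edges are light.

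Call a monomial \emph{charged} if it is $x^\ell$ with $\ell$ odd in the real case, or $x^a\bar x^b$ with $a\ne b$ in the complex case. By the choice of $p$, the kernel $N$ is a combination of charged monomials. Multiplying $\psi$ by a scalar of modulus one shows that $N$ annihilates functions of $S$ and that $N*\Pi=\Pi*N=0$.

Consider a vertex with no mark, no heavy half-edge, and at most two functions.
\begin{itemize}
\item If it has one function, the amplitude is zero, because $K_0$ and $S-\rho$ are centered.
\item If it has two light half-edges, it convolves the two kernels.
\item If it is the root and has one light half-edge, we can delete it and move the root to its neighbor. This produces a factor $ng^2$.
\end{itemize}
Call a graph \emph{reduced} if it has no such vertex. The graphs that contribute to \eqref{eq:graphs} are obtained from reduced graphs by subdividing light edges and moving the root to the end of a new light path, possibly empty. The sum over this path gives $1/(1-ng^2)$.

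Let $b(\Gamma)$ be the number of independent cycles, so that $\Gamma$ has $v(\Gamma)-1+b(\Gamma)$ edges. Moving one factor $n$ to each edge, we get
\begin{equation}\label{eq:reduced}
H=\sum_{\Gamma\text{ reduced}}w(\Gamma),\qquad w(\Gamma)=\frac{n^{-b(\Gamma)}}{|\Aut\Gamma|}\,a(\Gamma),
\end{equation}
where heavy edges now carry $ng^d\Lambda_d$ and light edges carry
\[
\widehat K=\sum_{j\ge1}(nK_0)^{*j}=\lambda\Pi+\sum_{j\ge1}(nN)^{*j},\qquad\lambda=\frac{ng^2}{1-ng^2}.
\]

We claim that \emph{at $\rho=0$, $\widehat K$ is a polynomial in $x,\bar x,S,S'$ whose coefficients are rational functions of $(g,n)$, bounded for $g\in\R$ and $n\in i\R$. They have a common denominator $B$ with $B(0,n)=1$.}

This is clear for $\lambda\Pi$. For the other term we use spherical harmonics. In the real case, put $e_\ell=x^\ell/\ell!$, $|\ell|=\ell$ and $\delta=2$. In the complex case, for $\ell=(a,b)$, put $e_\ell=x^a\bar x^b/(a!\,b!)$, $|\ell|=a+b$ and $\delta=(1,1)$. The orthogonal projection of the Gaussian $L^2$ space onto harmonic polynomials of degree (or bidegree) $\ell$ is given by the zonal polynomial
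\[
Z_\ell=\sum_{j\ge0:\ \ell-j\delta\ge0}\frac{(-SS')^j\,e_{\ell-j\delta}}{j!\,\prod_{i=1}^j(\rho+|\ell|-1-i)} .
\]
Integrating the direction and the radius separately gives
\begin{equation}\label{eq:conv}
(S^iS'^jZ_\ell)*(S^{i'}S'^{j'}Z_{\ell'})=\mathbf 1_{\{\ell=\ell'\}}\,(\rho+|\ell|)_{j+i'}\,S^iS'^{j'}Z_\ell .
\end{equation}
If $e_\ell$ is charged, then $|\ell|\ge2j+1$ in every term of $Z_\ell$, so no denominator vanishes at $\rho=0$. For charged indices, the identity \eqref{eq:conv} is rational in $\rho$ and therefore holds at $\rho=0$.

By triangularity we can write, at $\rho=0$,
\[
N=\sum_\ell\ \sum_{0\le i,j<p}A^\ell_{i,j}(g)\,S^iS'^jZ_\ell .
\]
Here $\ell$ runs over finitely many charged indices, and $A^\ell$ is a diagonal matrix of real polynomials that vanish at $g=0$. The matrix $Q^\ell=((|\ell|)_{i+j})_{0\le i,j<p}$ is the moment matrix of a Gamma law, so it is positive definite. Put $C^\ell=(Q^\ell)^{1/2}A^\ell(Q^\ell)^{1/2}$. By \eqref{eq:conv}, the coefficient matrices of $\sum_{j\ge1}(nN)^{*j}$ are
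\[
(Q^\ell)^{-1/2}\;nC^\ell(1-nC^\ell)^{-1}\;(Q^\ell)^{-1/2}.
\]
For real $g$, the matrix $C^\ell$ is real symmetric. So the middle factor has norm at most $1$ when $n\in i\R$. This proves the claim, with $B=(1-ng^2)\prod_\ell\det(1-nC^\ell)$.

\subsection{Continuation to the second sheet}

For $\gamma\ge0$, give the monomial $g^in^j$ the \emph{weight} $i\gamma-j$. This corresponds to the scale $g=n^{-\gamma}$. Let $\val_\gamma$ of a polynomial be the least weight of its monomials, and extend $\val_\gamma$ to a valuation on $\C(g,n)$. For a fixed nonzero rational function, it is continuous in $\gamma$.

A rational function that is bounded on $\R\times i\R$ has $\val_\gamma\ge0$. To see this, substitute $g=g_0\varepsilon^\gamma$ and $n=in_0/\varepsilon$ with generic real $g_0,n_0$, and let $\varepsilon\to0$. The claim of the previous subsection therefore shows that $w(\Gamma)\in\C[g,n^{\pm1},B^{-1}]$ and
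\begin{equation}\label{eq:val}
\val_\gamma w(\Gamma)\ \ge\ \tau_\Gamma(\gamma):=b(\Gamma)+\sum_{\text{heavy edges}}(d\gamma-1)+\sum_{\text{marks}}d\gamma,
\end{equation}
where $d$ is the order of the edge or of the mark.

The function $\tau_\Gamma$ is nondecreasing. For fixed $\gamma>\gamma_*$, only finitely many reduced graphs have $\tau_\Gamma(\gamma)$ below a given bound. Indeed, such a bound controls $b(\Gamma)$, the number $h$ of heavy edges, the number $m$ of marks, and their orders. All but at most $2h+m+1$ vertices have degree at least $3$, while the sum of $\deg-2$ over the vertices is $2b(\Gamma)-2$. This bounds the size of the graph.

\begin{remark}
The usual expansion corresponds to $\gamma=1/2$. Then $u=\sqrt n\,g$ is the Stieltjes transform of the semi-circle law at $z/\sqrt n$. At most three graphs have $\tau_\Gamma(1/2)\le1$: the root with a mark of order $2$, with a pendant heavy edge of order $4$, or with a light loop. They give
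\[
H=\frac1n\left((s^2-1-r)u^2+\kappa_4u^4+\frac{r\,u^2}{1-u^2}\right)+O(n^{-3/2}).
\]
The bracket, multiplied by $u/(1-u^2)$, is the Stieltjes transform of the signed measure $\nu$ of \cite{EM}.
\end{remark}

The function $\gamma\mapsto\val_\gamma B$ is piecewise affine. Its break points divide $(\gamma_*,\infty)$ into open intervals $\mathcal I_0,\dots,\mathcal I_q$, which we number from right to left. On each $\mathcal I_i$, a single monomial of $B$ has the least weight. Factoring it out and expanding $1/B$ as a geometric series, we associate with every $f\in\C[g,n^{\pm1},B^{-1}]$ a series $[f]_i$ in $g^{\pm1},n^{\pm1}$. This map is a ring morphism that commutes with $\theta$. For $\gamma\in\mathcal I_i$, the least weight of a monomial of $[f]_i$ is $\val_\gamma f$.

By \eqref{eq:val}, each monomial occurs in finitely many terms of
\[
H_i=\sum_{\Gamma\text{ reduced}}[w(\Gamma)]_i .
\]
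Since $B(0,n)=1$, the series $[f]_0$ is the Taylor expansion of $f$ in $g$. Hence $H_0=H$. We now prove by induction that
\begin{equation}\label{eq:cont}
LH_i=0\qquad\text{for }0\le i\le q .
\end{equation}

Suppose that $LH_{i-1}=0$, and let $\gamma_i>\gamma_*$ be the common endpoint of $\mathcal I_{i-1}$ and $\mathcal I_i$. Enumerate the reduced graphs as $\Gamma_1,\Gamma_2,\dots$ and put
\[
f_m=\sum_{l\le m}Lw(\Gamma_l),\qquad c_m=\inf_{l>m}\tau_{\Gamma_l}(\gamma_i)-\deg_nL .
\]
Then $c_m\to\infty$. The induction hypothesis gives $[f_m]_{i-1}=-\sum_{l>m}L[w(\Gamma_l)]_{i-1}$. So $\val_\gamma f_m\ge c_m$ for $\gamma\in\mathcal I_{i-1}$, and by continuity also for $\gamma=\gamma_i$.

Every monomial of $[f_m]_i$ has weight at least $\val_\gamma f_m$ for all $\gamma\in\mathcal I_i$. Letting $\gamma$ increase to $\gamma_i$, we find that its weight at $\gamma_i$ is at least $c_m$. A given monomial is therefore absent from $[f_m]_i$ for large $m$. Since $[f_m]_i$ converges to $LH_i$ coefficient by coefficient, this proves \eqref{eq:cont}.

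Finally, let $\gamma$ decrease to $\gamma_*$ in \eqref{eq:val}. At $\gamma_*$, the monomials of $[w(\Gamma)]_q$ have weight at least $\tau_\Gamma(\gamma_*)\ge0$. Let $H_*$ be the part of $H_q$ of weight $0$ at $\gamma_*$. Let $L_*\ne0$ be the part of $L$ of least weight at $\gamma_*$, where $\theta$ has weight $0$. Then \eqref{eq:cont} gives $L_*H_*=0$.

The monomials of weight $0$ are the powers of $ng^{2p}$ in Case A and the powers of $g$ in Case B. In Case B only even powers of $g$ occur in $H_*$. After dividing $L_*$ by a monomial, we conclude that
\begin{equation}\label{eq:star}
H_*\text{ is D-finite over $\C$ in the variable }\quad
y=\begin{cases}ng^{2p}&\text{in Case A,}\\ g^2&\text{in Case B.}\end{cases}
\end{equation}

\subsection{Generating series of the trees}

Only the graphs with $\tau_\Gamma(\gamma_*)=0$ contribute to $H_*$. In Case A, they are the reduced trees without marks whose heavy edges all have order $2p$. In Case B, they are all the reduced trees, and the only mark is $U=\frac12(s^2-1-r)\,yS^2$. From now on we put $p=2$ in Case B.

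We first work with general $\rho$. In a tree, the subtree behind an edge acts on the kernel of that edge by a rotation invariant linear form. Each kernel can therefore be averaged over the direction of its second argument. Charged monomials disappear, and
\[
\widehat K\ \longmapsto\ \lambda\,\frac{(S-\rho)(S'-\rho)}{\rho},\qquad
\Lambda_{2p}\ \longmapsto\ \kappa_{2p}\,\frac{(SS')^p}{p!\,(\rho)_p}
\]
in both the real and the complex case.

Let $T$ be the sum of $\mathcal A(\Gamma)/(\rho\,|\Aut\Gamma|)$ over our trees. It belongs to $y\,\R[\lambda,\rho][[y]]$, because there are finitely many reduced trees with given numbers of heavy edges and marks. Since $\gamma_*<1/2$, we have
\[
[\lambda]_q=-1-(ng^2)^{-1}-(ng^2)^{-2}-\cdots,
\]
and all the terms but the first have positive weight at $\gamma_*$. So $H_*$ is the value of $T$ at $\rho=0$ and $\lambda=-1$.

Let $V$ be the sum, with symmetry factors, of the functions that a vertex can receive from one mark or from one child together with its subtree. Summing over the number of marks and children replaces the cumulant at that vertex by
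\[
\sum_{m\ge0}\frac1{m!}\,\mathrm{Cum}(f,\underbrace{V,\dots,V}_{m})=\frac{\E[fe^V]}{\E[e^V]}=:\langle f\rangle,
\]
where $f$ is the function received from the parent, or $S-\rho$ at the root. The subtree behind a light edge is again a reduced rooted tree. The vertex behind a heavy edge is subject to no condition. Hence
\[
V=\lambda T\,(S-\rho)+XS^p,\qquad
X=\begin{cases}\kappa_{2p}\,y\,\dfrac{\langle S^p\rangle}{p!\,(\rho)_p}&\text{in Case A,}\\[2mm]
\frac12(s^2-1-r)\,y&\text{in Case B.}\end{cases}
\]
At the root we must exclude the configuration made of a single light edge. Since $S$ has variance $\rho$, this gives
\[
\rho T=\langle S-\rho\rangle-\lambda\rho T .
\]

For $j\ge1$, the value of $\langle S^j\rangle/\rho$ at $\rho=0$ is $\int_0^\infty S^{j-1}e^{-S+V}dS$, integrated term by term. Set $\rho=0$, $\lambda=-1$ and $\omega=1+H_*$. The equation at the root becomes
\[
I_1=1,\qquad\text{where}\quad I_j=\int_0^\infty S^{j-1}e^{-\omega S+XS^p}\,dS .
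\]
With $t=X/\omega^p$, this reads
\begin{equation}\label{eq:omega}
\omega=\sum_{j\ge0}\frac{(pj)!}{j!}\,t^j .
\end{equation}

\subsubsection*{Case A.}
Here $X=\kappa_{2p}\,yI_p/(p!\,(p-1)!)$. Integration by parts gives $\omega I_1-pXI_p=1$, so that $pXI_p=\omega-1$. Eliminating $I_p$, we obtain
\begin{equation}\label{eq:yA}
\frac{\kappa_{2p}}{(p!)^2}\,y=\frac{t^2\omega^{2p}}{\omega-1}.
\end{equation}

\subsubsection*{Case B.}
Here the definition of $t$ gives directly
\begin{equation}\label{eq:yB}
\frac{s^2-1-r}2\,y=t\,\omega^2 .
\end{equation}

In both cases the constant on the left is nonzero, and the right side is a series in $t$ of order exactly one. So these equations determine $\omega$ as a series in $y$.

\subsection{This series is not D-finite}\label{sec:notD}

Rescale $y$ so that the constants in \eqref{eq:yA} and \eqref{eq:yB} equal $1$. In Case B the series counts connected chord diagrams, up to scaling, and the result is due to Klazar \cite{Kl}. The following argument covers both cases.

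By \eqref{eq:star}, there are polynomials $Q_0,\dots,Q_m$ with $Q_m\ne0$ such that
\begin{equation}\label{eq:ode}
\sum_{i=0}^m y^i\,Q_i(\vartheta)\,\omega=0,\qquad\vartheta=y\frac{d}{dy}.
\end{equation}
We first turn this into an identity between functions. Consider the entire function
\[
f(\xi)=\int_0^\infty e^{-\xi S-S^p}dS .
\]
Put $t=-\xi^{-p}$ and $\omega=\xi f(\xi)$, and define $y$ by \eqref{eq:yA} or \eqref{eq:yB}. Expanding $e^{-S^p}$ and integrating term by term gives back the series \eqref{eq:omega}.

Since $\vartheta=(y/y')\,d/d\xi$, the left side of \eqref{eq:ode} is a rational expression in $\xi,f,f',\dots$ Its denominator is a product of powers of $\xi$, of $\omega-1$ and of the numerator of $y'$. After division by a power of $\xi$, its numerator is a polynomial without constant term in $1/\xi,f,f',\dots$ For $\xi>0$, this polynomial is the Laplace transform of a combination of convolution products of the functions $1$ and $(-S)^je^{-S^p}$. That combination is an entire function of $S$, and the formal identity \eqref{eq:ode} says that all its Taylor coefficients vanish. So the numerator vanishes for $\xi>0$, and hence for all $\xi\ne0$. The functions therefore satisfy \eqref{eq:ode} wherever the denominator is nonzero.

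Now let $\xi\to-\infty$ along the real axis. With $S_\xi=(|\xi|/p)^{1/(p-1)}$, Laplace's method gives
\[
\log f(\xi)\sim c\,|\xi|^{p/(p-1)},\qquad f^{(j)}(\xi)/f(\xi)\sim(-S_\xi)^j,
\]
for some $c>0$. We have $|y|\sim|t|^a|\omega|^b$, where $(a,b)=(2,2p-1)$ in Case A and $(a,b)=(1,2)$ in Case B. The function $\eta=\log|y|$ satisfies
\[
\eta\sim bc\,|\xi|^{p/(p-1)},\qquad \eta'\sim-bS_\xi .
\]
So the denominator is eventually nonzero, and we may use $\eta$ as the variable. Since $|t|=|\xi|^{-p}$ is asymptotic to a multiple of $\eta^{-(p-1)}$, there is $c'>0$ such that
\begin{equation}\label{eq:asym}
|\omega|\sim c'\,e^{\eta/b}\,\eta^{\mu},\qquad\mu=\frac{a(p-1)}b .
\end{equation}
The exponent $\mu$ equals $(2p-2)/(2p-1)$ in Case A and $1/2$ in Case B. It is never an integer.

The ratios $\omega^{(j)}/\omega$ and the derivatives $\eta^{(j)}$ grow at most polynomially in $|\xi|$, and $|\eta'|\to\infty$. Hence each $\vartheta^j\omega/\omega$ grows at most polynomially in $\eta$. Dividing \eqref{eq:ode} by $y^m$ and using $b\ge2$, we get
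\[
Q_m\Big(\frac d{d\eta}\Big)\,\omega=O(e^{-\eta/4}).
\]
By variation of constants, $\omega$ is the sum of an exponential polynomial in $\eta$ and a bounded function. As $\omega$ is unbounded, it follows that
\[
\omega=e^{\alpha\eta}\eta^k\big(\chi(\eta)+o(1)\big),
\]
where $\alpha$ is real, $k$ is an integer, and $\chi$ is a nonzero finite combination of imaginary exponentials. Such a function satisfies $0<\limsup|\chi|<\infty$. Comparison with \eqref{eq:asym} forces $k=\mu$, which is impossible. Neither Case A nor Case B can occur.

\subsection{Identification of the law}

Excluding Case B proves the third statement of the theorem. Excluding Case A gives $\kappa_{2p}=0$ for all $p\ge2$.

In the real case, let $W'$ be an independent copy of $W$. All the cumulants of $W-W'$ of order at least $3$ vanish. The Gaussian law is determined by its moments, so $W-W'$ is Gaussian. By Cram\'er's decomposition theorem, $W$ is Gaussian.

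In the complex case with a rotation invariant law, the joint cumulants with unequal numbers of $W$ and $\overline W$ vanish as well, so $W$ is Gaussian. If the real and imaginary parts are independent, then $\kappa_{2p}$ is the cumulant of order $2p$ of $\mathrm{Re}\,W+\mathrm{Im}\,W$. This sum is Gaussian by the argument just given. By Cram\'er's theorem again, so are its two terms. \qed

\section{Proof of Theorem \ref{th:diag}}\label{sec:two}

By Theorem \ref{th:gauss}, we may assume that $W$ is a standard complex Gaussian variable. Let $\mathbf H$ be an $n\times n$ GUE matrix with entries of variance $1$, and let $\mathbf A=\mathrm{diag}(A_1,\dots,A_n)$ be real and deterministic. The formula of Br\'ezin and Hikami \cite{BH} states that
\[
\E\Tr e^{t(\mathbf H+\mathbf A)}=\frac{e^{t^2/2}}{t}\,\Res\ e^{t\zeta}\prod_{i=1}^n\Big(1+\frac t{\zeta-A_i}\Big),
\]
where $\Res$ is the coefficient of $1/\zeta$ in the Laurent expansion for large $\zeta$.

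At each order in $t$, this is a polynomial identity in the $A_i$. Replace every monomial $\prod A_i^{k_i}$ by $\prod a_{k_i}$. By \eqref{eq:G}, this turns the moments of $\mathbf H_{i,i}+A_i$ into those of $D$. Therefore
\begin{equation}\label{eq:Psi}
\Psi(t):=te^{-t^2/2}\sum_{k\ge0}M_k(n)\frac{t^k}{k!}=\Res\ e^{t\zeta}\big(1+tG(\zeta)\big)^n .
\end{equation}
A Harer--Zagier recursion exists if and only if $\Psi$ is D-finite over $\C(n)$.

\subsection{The condition is sufficient}

Suppose that $G$ is algebraic, and consider $\Omega(t,x)=(1+tG(1/x))^n\in\C(n)[[t,x]]$. All its partial derivatives lie in $\C(n,t,x,G(1/x))\cdot\Omega$, which has finite dimension over $\C(n,t,x)$. So $\Omega$ is D-finite in two variables.

By results of Lipshitz \cite{Li1,Li2}, D-finite series in several variables over a field of characteristic zero are closed under Hadamard products and under identification of two variables. Take the Hadamard product of $\Omega$ with $xe^x/(1-t)$ and set $x=t$. By \eqref{eq:Psi}, the result is $t\Psi(t)$. Hence $\Psi$ is D-finite.

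\subsection{The condition is necessary}

Integration by parts in \eqref{eq:Psi} gives $\Psi(t)=\Res e^{t\zeta}\,Y_n(\zeta)$, where
\begin{equation}\label{eq:Y}
Y_n=\sum_{j\ge0}\binom nj(-\partial_\zeta)^j\,G^j .
\end{equation}
Thus $\Psi$ is the exponential generating series of the coefficients of $Y_n-1$. If $\Psi$ is D-finite, there is a nonzero operator $\mathcal L$ such that, for every $n$,
\[
\mathcal L\,Y_n=0,\qquad\mathcal L=\sum_{i,j}q_{i,j}(\zeta)\,n^j\partial_\zeta^i,\quad q_{i,j}\in\C[\zeta].
\]

We first show that $G/G'$ is algebraic. The Lagrange inversion formula gives
\[
e^{-\sigma}\sum_{n\ge0}Y_n(\zeta)\frac{\sigma^n}{n!}=\sum_{j\ge0}\frac{\sigma^j}{j!}(-\partial_\zeta)^jG^j=\frac1\Delta,
\]
where $\Delta=1+\sigma G'(w)$ and $w$ is defined by $\zeta=w+\sigma G(w)$. On the left side, multiplication of $Y_n$ by $n$ acts as $\sigma\partial_\sigma+\sigma$. In the variables $(w,\sigma)$, the operators $\partial_\zeta$ and $n$ thus become
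\[
\Delta^{-1}\partial_w\qquad\text{and}\qquad\sigma\partial_\sigma+\sigma-\sigma G(w)\,\Delta^{-1}\partial_w .
\]
So $\mathcal L(1/\Delta)=0$ is an identity between rational functions of $\sigma$ over the field $\C((1/w))$.

Consider the pole at $\Delta=0$. Up to poles of lower order, $\partial_\zeta$ multiplies a term with a pole of order $m$ by $-m\sigma G''\Delta^{-2}$. The operator $n$ does the same, with an additional factor $-\sigma G$. Let $h$ be the largest value of $i+j$ with $q_{i,j}\ne0$. The most singular term of $\mathcal L(1/\Delta)$ is
\[
(2h-1)!!\,(-\sigma G'')^h\,\Delta^{-2h-1}\sum_{i+j=h}q_{i,j}(w+\sigma G)\,(-\sigma G)^j .
\]
Since $G=1/w+\cdots$, we have $G''\ne0$. The last sum must therefore vanish at $\sigma=-1/G'$. In terms of $\varphi=G/G'$, this says that
\[
\sum_{i+j=h}q_{i,j}(w-\varphi)\,\varphi^j=0 .
\]
The left side is a nonzero polynomial in $w$ and $\varphi$. Hence $\varphi$ is algebraic.

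The field $\mathbb F=\C(\zeta,\varphi(\zeta))$ is then a finite extension of $\C(\zeta)$, and it is stable under differentiation. As $G'=G/\varphi$, each space $\mathbb F\,G^j$ is stable under $\partial_\zeta$.

Suppose that $G$ is transcendental. Then the sum of these spaces is direct. By \eqref{eq:Y}, for every integer $n\ge0$ the operator $\mathcal L$ must annihilate each of the series $\partial_\zeta^jG^j$, $0\le j\le n$. These $n+1$ series are linearly independent over $\C$, because the $j$th one starts with a nonzero multiple of $\zeta^{-2j}$. But for large $n$, the operator $\mathcal L$ is nonzero and has order less than $n$. This is a contradiction, so $G$ is algebraic. \qed

\end{document}
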